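# STOPPED CONVOLUTION POWER KERNELS AND OPTIMAL ESTIMATION OF THE LAW OF A CONDITIONAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the law of the mean $\theta$ of a random unit, when $\theta$ is only seen through noisy replicates. The noise law is unknown and may depend on the unit. A total of $N$ replicates is available, and they may be allocated sequentially. If $\theta$ has a density of Hölder regularity $\beta$ and the noise has exponential tails and variance at most $\sigma^2$, we prove that the minimax root mean squared error for a quantile of $\theta$ is asymptotically equivalent to
$$\frac{z_*\,\sigma}{2\beta+2}\,\frac{\log N}{\sqrt N},\qquad z_*=1.3069\ldots$$
We also find the exact constant for the distribution function. For the density at a point, the minimax mean squared error has order $N^{-\beta/(\beta+1)}$, and adaptation to $\beta$ replaces $N$ by $N/\log N$. Designs fixed in advance lose a power of $N$. The estimators use convolution power kernels whose exponent is a stopping time.

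**Keywords.** Adaptive estimators. Convolution powers. Density estimation. Exact minimax constant. Nested simulation. Sequential design.

## 1. Introduction

Let $\theta_1,\theta_2,\dots$ be i.i.d. with unknown density $f$ and distribution function $F$. These variables are not observed. For each unit $i$ we may draw replicates $X_{i,1},X_{i,2},\dots$ with conditional mean $\theta_i$, and we may draw $N$ replicates in all. How should they be spent, and how well can $f$, $F$ and the quantiles be estimated? This is the problem of nested simulation, where $\theta$ is a conditional expected loss and its quantile is the value-at-risk. It also arises for panel data and for bandits with infinitely many arms.

The case of equally many replicates per unit is well studied. See Delaigle *et al.* (2008) for noise independent of $\theta$, and Jochmans and Weidner (2019) for noise that depends on $\theta$. In terms of the budget, the mean squared error is $N^{-4/7}$ for the kernel estimator of a twice differentiable density (Steckley and Henderson (2003), Steckley *et al.* (2016)). It is $N^{-2/3}$ for the plug-in estimator of $F(x)$ (Gordy and Juneja (2010)).

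Sequential allocation does better. For $F(x)$, Broadie *et al.* (2011) obtain nearly $N^{-4/5}$, and the adaptive multilevel method of Giles and Haji-Ali (2019) reaches $O(\log^2N/N)$. Crépey *et al.* (2024) treat quantiles by stochastic approximation, with a slightly higher power of the logarithm. Wang *et al.* (2022) estimate the median in a Gaussian bandit to accuracy $\varepsilon$ with about $\varepsilon^{-5/2}$ replicates. They also state a matching lower bound, which by Theorem 3.3 below cannot hold for the procedures allowed here. To our knowledge, it was not known whether the logarithm can be removed, nor what the optimal design is, nor what the optimal rate is for the density. We answer these three questions.

The starting point is the work of Comte and Genon-Catalot (2012). They use the law of a mean of $m$ i.i.d. variables as a kernel, so that the exponent $m$ acts as a bandwidth. They combine several exponents to reduce the bias, and they select $m$ at each point from the data. In our problem such a kernel is applied by the experiment itself. It is unknown, and the exponent $m$ costs $m$ replicates.

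The basic idea is to make the exponent a stopping time. To estimate at $x$, we replicate a unit until its standardized mean, centered at $x$, leaves an interval $[-z,z]$. With a suitable randomization at the first step, the law of the stopping time $\tau$ is explicit for every $\theta$. Counting the units with $\tau>m$ is then exactly a kernel estimator of $f(x)$, and averaging the stopped sums is exactly a kernel estimator of $F(x)$. For $F$, the optimal threshold is the point $z_*$ at which the Hilbert transform of the Gaussian density is largest. The same maximum bounds the information that any design can obtain per replicate.

Exit times from square root boundaries go back to Breiman (1967) and Shepp (1967), and $z_*$ is the best constant in the inequality $\mathbb E|B_\tau|\le z_*\mathbb E\sqrt\tau$ of Davis (1976). Lee and Valiant (2021) use stopped random walks, and lower bounds obtained unit by unit, for mixtures of coins whose biases are separated by a gap.

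In Section 2, we give the assumptions and construct the kernels. Section 3 contains the minimax rate for the density (Theorem 3.1), the adaptive result (Theorem 3.2) and the exact constants (Theorem 3.3), which are the main result. Section 4 describes the simplest form of the method, and Section 5 discusses its limits. All proofs are in Section 6.

## 2. Definition of estimators and kernels

### 2.1. Assumptions and preliminaries

Let $P_1,P_2,\dots$ be i.i.d. random probability measures on $\mathbb R$, and let $\theta_i$ be the mean of $P_i$. Given these measures, the $X_{i,j}$ are independent and $X_{i,j}$ has law $P_i$. The constants $\sigma>0$, $b\ge2\sigma$ and $M$ are known.

- (H1) Almost surely, $P_i$ has variance at most $\sigma^2$ and $\int e^{|u-\theta_i|/b}P_i(du)\le2$.
- (H2) The density $f$ of $\theta_i$ belongs to $\mathcal F(\beta)$, where $\beta>0$. This is the class of densities bounded by $M$ such that, with $j=\lceil\beta\rceil-1$,
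$$|f^{(j)}(u)-f^{(j)}(v)|\le S|u-v|^{\beta-j}\quad\text{for all }u,v\in\mathbb R.$$

Nothing is assumed on how the noise law depends on $\theta_i$. The *Gaussian model* $P_i=\mathcal N(\theta_i,\sigma^2)$ satisfies (H1). The class $\mathcal F(\beta)$ is convex and invariant under translation. By the Landau–Kolmogorov inequality, its elements satisfy $|f(u)-f(v)|\le C|u-v|^{\beta\wedge1}$.

**Definition 2.1.** *A procedure with budget $N$ makes at most $N$ steps. At each step it chooses a unit, new or not, using the past observations and an independent randomization, and it observes the next replicate of that unit. It then returns an estimate. The design is called fixed if the choices do not depend on the observations.*

For a functional $\Theta$ and a class $\mathcal F$, we set
$$\mathcal R_N(\Theta,\mathcal F)=\inf\,\sup\,\mathbb E(\hat\Theta-\Theta(f))^2 .$$
The infimum is over procedures with budget $N$. The supremum is over models satisfying (H1) with $f\in\mathcal F$.

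We write $Z$ for a standard Gaussian variable, $\varphi$ for its density, and $\Lambda=\log N$. An event is *negligible* if its probability is $O(N^{-A})$ for every $A$, uniformly over the models considered. The letters $c,C$ denote positive constants that do not depend on $N$.

Finally, let
$$D(y)=\int_0^\infty\sin(vy)e^{-v^2/2}dv=e^{-y^2/2}\int_0^ye^{v^2/2}dv.\tag{1}$$
The two expressions agree because both solve $D'=1-yD$ with $D(0)=0$.

### 2.2. Stopped convolution powers

In this paragraph and the next, the replicates of a unit have law $\mathcal N(\theta,s^2)$ with $s$ known. Fix $x$ and set $\vartheta=(\theta-x)/s$. We join the partial sums of the $(X_j-x)/s$ by independent Brownian bridges. This gives a process $W_t=\vartheta t+B_t$, where $B$ is a standard Brownian motion.

For $0<\lambda\le1/2$, consider the confluent hypergeometric function
$$H_\lambda(y)={}_1F_1(-\lambda;\tfrac12;\tfrac{y^2}2),\qquad H_\lambda''-yH_\lambda'+2\lambda H_\lambda=0,\qquad H_\lambda(0)=1.$$
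All its coefficients in $y^2$ are negative, except the constant term. Hence $H_\lambda\le1$, and $H_\lambda$ has a single positive zero $z_\lambda$. One checks that $H_{1/2}(y)=e^{y^2/2}D'(y)$. Therefore $z_*:=z_{1/2}=1.3069\ldots$ satisfies
$$\sup_y|D(y)|=D(z_*)=1/z_*.\tag{2}$$

**Definition 2.2.** *Given $W_1$, set $\tau=1$ with probability $1-\max(H_\lambda(W_1),0)$. Otherwise, set*
$$\tau=\inf\{t>1:\ |W_t|=z_\lambda\sqrt t\}.$$

Writing $z=z_\lambda$, we define
$$K_\lambda(u)=(\lambda+\tfrac12)\int_1^\infty\frac{\varphi(ur-z)+\varphi(ur+z)}{r^{2\lambda+1}}\,dr,\qquad a_\lambda=\frac{2\lambda}{2\lambda+1}\int_{-z}^{z}H_\lambda(v)e^{(z^2-v^2)/2}dv.$$
The function $K_\lambda$ is the density of the product of $Z\pm z$, with a random sign, and an independent variable with density $(2\lambda+1)u^{2\lambda}$ on $(0,1)$. It has moments of all orders.

By (1) and (2),
$$a_*:=a_{1/2}=\int_0^{z_*}e^{v^2/2}dv=\frac{e^{z_*^2/2}}{z_*}=1.797\ldots$$
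Let $V$ have density $e^{v^2/2}/(2a_*)$ on $[-z_*,z_*]$. Set $g(w)=\mathbb P(V\ge w)$, and let $J$ be the density of $V+Z$, with $V$ and $Z$ independent. For $\lambda=1/2$, we define
$$Y_m=g(W_1)-\frac{W_\tau}{2a_*}\mathbf 1_{1<\tau\le m}.\tag{3}$$

**Proposition 2.1.** *For all $\vartheta\in\mathbb R$ and all real $m\ge1$,*
$$\mathbb P_\vartheta(\tau>m)=a_\lambda m^{-\lambda}K_\lambda(\vartheta\sqrt m),\qquad \mathbb E_\vartheta Y_m=\int_{\vartheta\sqrt m}^\infty J(u)du .$$
*Consequently, if $\theta$ has density $f$ and $h=s/\sqrt m$,*
$$\mathbb P(\tau>m)=\frac{a_\lambda s}{m^{\lambda+1/2}}\int f(x+hu)K_\lambda(u)du,\qquad \mathbb EY_m=\int F(x+hu)J(u)du.\tag{4}$$

Following $W$ up to time $\tau\wedge m$ requires at most $1+T$ observations, where
$$T=(\tau\wedge m)\mathbf 1_{\tau>1},\qquad \mathbb ET=\mathbb P(\tau>1)+\int_1^m\mathbb P(\tau>t)dt.\tag{5}$$
For $\lambda=1/2$, every dyadic range of exponents has about the same cost. For $\lambda<1/2$, the largest exponents dominate the cost.

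### 2.3. Kernels of order $\ell$

We combine several exponents with the weights $w_j=(-1)^{j+1}\binom\ell j$ of Kerkyacharian *et al.* (2001), as in Proposition 3.5 of Comte and Genon-Catalot (2012). For $m\ge\ell^2$, let
$$Y^f=\sum_{j=1}^\ell w_j\frac{(m/j^2)^{3/4}}{a_{1/4}\,s}\mathbf 1_{\tau>m/j^2}\quad(\lambda=\tfrac14),\qquad Y^F=\sum_{j=1}^\ell w_jY_{m/j^2}\quad(\lambda=\tfrac12).\tag{6}$$

**Proposition 2.2.** *Let $f\in\mathcal F(\beta)$ and $h=s/\sqrt m$. If $\ell\ge\beta$, then $|\mathbb EY^f-f(x)|\le Ch^\beta$. If $\ell\ge\beta+1$, then $|\mathbb EY^F-F(x)|\le Ch^{\beta+1}$.*

**Remark 2.1.** Suppose that $\theta\ge0$ and that $f$ satisfies the Hölder condition on $(0,+\infty)$ only. At $x=0$, the same proof shows that $2Y^f$ estimates $f(0+)$ with bias $O(h^\beta)$, because the points $jhu$, $1\le j\le\ell$, lie on the same side of $0$. There is thus no boundary effect at the endpoint.

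### 2.4. Unknown noise

Under (H1), the mean of $k$ replicates is only roughly Gaussian, and the error depends on the unit. We correct it with inverse Gaussian multipliers.

**Proposition 2.3.** *Let $\epsilon\in(0,1]$. There is $c>0$ and, for every $k$, a randomized function of $k$ observations with the following property. If the observations are i.i.d. with mean $\theta$ and a law satisfying the bounds in* (H1), *then the law of the output is within $c^{-1}\exp(-ck^{1/3})$ of $\mathcal N(\theta,(1+\epsilon)^2\sigma^2/k)$ in total variation.*

We use this result only as a tool. Reductions to Gaussian observations through signed kernels are studied by Lou *et al.* (2024). Poisson products of unbiased estimates are used for a similar purpose by Chen *et al.* (2026).

In the sequel, we take
$$k=\lceil\Lambda^{3.2}\rceil,\qquad s=(1+\epsilon)\sigma/\sqrt k.\tag{7}$$
We build $W$ from the outputs of successive blocks of $k$ replicates. Since $N^2\exp(-ck^{1/3})$ decreases faster than any power of $N$, we may treat the first $N$ outputs of $N$ units as exactly Gaussian, up to a negligible event. Every final estimate is projected on a bounded interval containing the target, so negligible events do not affect the risk bounds.

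## 3. Pointwise estimation

All the lower bounds below are proved in the Gaussian model. Knowing that the noise is Gaussian with variance $\sigma^2$ therefore improves neither the rates nor the constants.

### 3.1. The density

**Proposition 3.1.** *Assume* (H1)–(H2) *and $\ell\ge\beta$. Let $N$ be large, $N'\le N$, $h\le\Lambda^{-5}$ and $N'h^2\ge\Lambda^2$. There is a procedure with budget $N'$ whose output equals, outside a negligible event, an average $\hat f_h$ of independent copies of $Y^f$ such that*
$$|\mathbb E\hat f_h-f(x)|\le Ch^\beta,\qquad \operatorname{Var}\hat f_h\le\frac{C_0}{N'h^2}.$$
*The procedure and the constant $C_0$ do not depend on $\beta$ or $S$.*

**Theorem 3.1.** *For every $\beta>0$ and $x\in\mathbb R$,*
$$\mathcal R_N(f(x),\mathcal F(\beta))\asymp N^{-\beta/(\beta+1)}.$$

For $\beta=2$, the rate $N^{-4/7}$ is thus replaced by $N^{-2/3}$, and this cannot be improved.

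### 3.2. Local bandwidth selection

When $\beta$ is unknown, one may expect to lose two logarithms. The first comes from sharing the budget between bandwidths, and the second from comparing estimators as in Lepski (1990). The following rule loses only one. Its counter is borrowed from noisy search (Feige *et al.* (1994)).

Let $h_j=2^{-j}\Lambda^{-5}$ for $0\le j\le j_{\max}$, where $j_{\max}$ is the last index with $h_j\ge\Lambda^2/\sqrt N$. Set
$$R=\lceil20\Lambda\rceil,\qquad N'=\lfloor N/(2R+1)\rfloor,\qquad v_j^2=C_0/(N'h_j^2).$$
Start at level $j=j_{\max}$ with a counter equal to $0$. Repeat the following round $R$ times, or until $j=0$.

1. Compute $\hat f_{h_j}$ and $\hat f_{h_{j-1}}$ on new units, each with budget $N'$.
2. If they differ by more than $4v_j$, add $1$ to the counter. Otherwise subtract $1$.
3. If the counter equals $-1$, reset it to $0$ and replace $j$ by $j-1$.

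Let $\hat\jmath$ be the final level. The estimator $\tilde f(x)$ is a new copy of $\hat f_{h_{\hat\jmath}}$ with budget $N'$, projected on $[0,M]$.

**Theorem 3.2.** *Under* (H1)–(H2), *for every $\beta\in(0,\ell]$ and every $S$,*
$$\mathbb E(\tilde f(x)-f(x))^2\le C\left(\frac{\log N}N\right)^{\beta/(\beta+1)}.$$
*Conversely, let $\beta'>\beta$. Suppose that a sequence of procedures has maximal risk $O(N^{-\rho})$ on $\mathcal F(\beta')$ for some $\rho>\beta/(\beta+1)$. Then its maximal risk on $\mathcal F(\beta)$ is at least $c(\log N/N)^{\beta/(\beta+1)}$ for large $N$.*

### 3.3. The distribution function and the quantiles

Set
$$r_N=\frac{z_*\,\sigma}{2\beta+2}\,\frac{\log N}{\sqrt N}.$$

**Proposition 3.2.** *Let $\epsilon\in(0,1]$ and $\bar f>0$. There is a procedure with budget $N$ such that, under* (H1)–(H2) *and if $f(x)\le\bar f$,*
$$\mathbb E(\hat F-F(x))^2\le\big((1+\epsilon)^3+o(1)\big)\,\bar f^{\,2}r_N^2 .$$
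*The term $o(1)$ is uniform in the model, in $x$, and in $\bar f$ on compact subsets of $(0,\infty)$.*

Let $M_\beta=\sup_{f\in\mathcal F(\beta)}f(0)$. For the quantiles, fix a level $\alpha\in(0,1)$ and $\mu>0$. Let $\mathcal Q(\beta)$ be the set of $f\in\mathcal F(\beta)$ for which the equation $F(q)=\alpha$ has a solution $q\in[-1,1]$ with $f(q)>\mu$. We assume that this set is not empty.

**Theorem 3.3.** *For every $\beta>0$ and $x\in\mathbb R$, as $N\to\infty$,*
$$\mathcal R_N(F(x),\mathcal F(\beta))\sim M_\beta^2\,r_N^2,\qquad\qquad \mathcal R_N(q,\mathcal Q(\beta))\sim r_N^2 .$$

Thus no finite regularity allows the rate $1/N$, and the order $\log^2N/N$ of Giles and Haji-Ali (2019) is optimal. The constant for a quantile depends neither on its level nor on the value of the density there. Equivalently, a root mean squared error $\varepsilon$ on the quantile requires asymptotically
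$$\left(\frac{z_*\sigma}{\beta+1}\right)^2\frac{\log^2(1/\varepsilon)}{\varepsilon^2}$$
replicates, and this number is enough.

### 3.4. Fixed designs

The next result shows that the gain comes from sequential sampling. It allows unequal numbers of replicates.

**Proposition 3.3.** *For any fixed design with budget $N$, the maximal risk on $\mathcal F(\beta)$ is at least $cN^{-2\beta/(2\beta+3)}$ for $f(x)$, and at least $cN^{-(2\beta+2)/(2\beta+3)}$ for $F(x)$.*

## 4. Practical implementation

In the Gaussian model no blocks are needed, and we take $s=\sigma$. To estimate $F(x)$, draw one replicate from each of $n$ units. Keep a unit with probability $\max(H_{1/2}(W_1),0)$. Replicate each kept unit until $|W_t|=z_*\sqrt t$ or $t=m$. Then let $\hat F$ be the average of (3) over all $n$ units.

Suppose only that $f\le M$, and put $\bar t=a_*\sigma M(1+\log m)$. By (4) and (5), $\mathbb ET\le\bar t$, so the expected number of replicates is at most $n(1+\bar t)$. Since $0\le g\le1$, $W_\tau^2\mathbf 1_{1<\tau\le m}\le z_*^2T$ and $\int u^2J(u)du\le1+z_*^2\le3$, we have for all $n$ and $m$
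$$\mathbb E(\hat F-F(x))^2\le\frac1n\Big(\frac12+\frac{z_*}{2a_*}\sqrt{\bar t}\Big)^2+\frac{3\sigma^2M^2}m .$$

The powers of $\log N$ used for unknown noise are chosen to make the proofs short. We have not studied their calibration numerically.

## 5. Discussion and concluding remarks

We have determined the cost of estimating the law of a conditional mean at a point, when the units carry no usable information other than their replicates. The lower bounds only use that the number of steps is bounded and has expectation at most $N$. They therefore also apply to multilevel methods with a random cost.

Several questions remain open. For the density, we have the rate but not the constant. Our constants involve the bound $\sigma^2$, and they could presumably be lowered when the variances of the units near $x$ are smaller. Finally, we assume exponential tails, whereas Giles and Haji-Ali (2019) obtain the order $\log^2N/N$ under a moment condition. We do not know whether the constant of Theorem 3.3 holds under such a condition.

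## 6. Proofs

### 6.1. A useful lemma

For the lower bounds we work in the Gaussian model, with $\sigma=1$ after a change of scale.

Fix $\gamma\in(0,1/4)$ and $f_1\in\mathcal F(\beta)$. Let $f_2$ be a Gaussian density so flat that $2f_2$ satisfies the two bounds of (H2). Let $f_0$ be a translate of $(1-\gamma)f_1+\gamma f_2$. It satisfies these bounds with $M$ and $S$ multiplied by $1-\gamma/2$.

The density $f_0$ is continuous and dominates a multiple of a Gaussian density. Hence, for $t_0$ large enough, the density $\psi$ of $\mathcal N(0,1/t_0)$ satisfies
$$\varrho\psi\le f_0,\qquad \varrho\psi(0)=(1-\gamma)f_0(0)$$
for some $\varrho\in(0,1)$. These quantities do not depend on $N$.

Let $\Omega=\Omega_N\to\infty$ and $0\le\nu\le\mathbf 1_{[1,2\Omega]}$. Define
$$\eta(\theta)=\int\sin(\omega\theta)\nu(\omega)d\omega,\qquad f_u=f_0+u\varrho\psi\eta,$$
$$U(t,y)=\int\sin(\omega y)\exp\Big(-\frac{\omega^2}{2(t+t_0)}\Big)\nu(\omega)d\omega .$$

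**Lemma 6.1.** *There is $c>0$ such that $f_u\in\mathcal F(\beta)$ for $|u|\le u_0:=c\,\Omega^{-\beta-1}$. Suppose that $U(t,y)^2\le\kappa t$ for all $t\ge1$ and all $y$. Then, for any procedure with budget $N$ and any $C^1$ function $\Theta$ on $[-u_0,u_0]$,*
$$\sup_{|u|\le u_0}\mathbb E_u(\hat\Theta-\Theta(u))^2\ge\frac{\inf|\Theta'|^2}{(1+o(1))\kappa N+\pi^2u_0^{-2}},\tag{8}$$
*and the Kullback divergence satisfies $\mathrm{KL}(\mathbb P_u,\mathbb P_0)\le\kappa Nu^2$ for large $N$.*

*For a fixed design, (8) also holds, with $C\kappa$ in place of $\kappa$, under the condition $\int U(t,y)^2dy\le\kappa t$ for all $t\ge1$.*

**Proof.** The $j$-th derivative of $\psi\eta$ is bounded by $C_j\Omega^{j+1}$. By interpolation, its Hölder constant of order $\beta$ is at most $C\Omega^{\beta+1}$. Moreover $\psi\eta$ is odd, and $u_0\|\eta\|_\infty\le2c\,\Omega^{-\beta}$. This gives the first claim.

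We generate $\theta_i$ as follows. With probability $\varrho$ the unit is marked, and $\theta_i$ has density $\psi(1+u\eta)$. Otherwise $\theta_i$ has density $(f_0-\varrho\psi)/(1-\varrho)$. We add the marks and the randomization to the observations, which can only help the statistician.

Let $t_i$ be the final number of replicates of unit $i$, and let $y_i$ be their sum divided by $t_i+t_0$. Under $u=0$, the posterior law of a marked $\theta_i$ is $\mathcal N(y_i,1/(t_i+t_0))$. The posterior mean of $\eta(\theta_i)$ is therefore $U_i=U(t_i,y_i)$, which vanishes if $t_i=0$.

Given the randomization, each choice of a unit is a function of the past. The density of the observations is thus the product over units of the marginal densities of $(X_{i,1},\dots,X_{i,t_i})$. The likelihood ratio with respect to $u=0$ is
$$\mathcal L_u=\prod_{i\text{ marked}}(1+uU_i).$$
It is a positive polynomial in $u$ of degree at most $N$, with bounded coefficients, so we may differentiate under the expectation. The score is centered, and the Fisher information $\mathcal I(u)$ is the expectation of
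$$-\partial_u^2\log\mathcal L_u=\sum_{i\text{ marked}}\frac{U_i^2}{(1+uU_i)^2}\le(1+o(1))\,\kappa\sum_it_i\le(1+o(1))\kappa N.\tag{9}$$

The van Trees inequality (Gill and Levit (1995)) states that the Bayes risk for a smooth prior density $p$ vanishing at the endpoints is at least
$$\frac{(\int\Theta'p)^2}{\int\mathcal I\,p+\int p'^2/p}.$$
The choice $p(u)=u_0^{-1}\cos^2(\pi u/2u_0)$ gives (8). A second order Taylor expansion of $\log\mathcal L_0=0$ around $u$, together with (9), gives the bound on the divergence.

For a fixed design, the data of a marked unit have density $1+uU_i\le2$ with respect to their law under $u=0$. Under that law, $y_i$ is centered Gaussian with variance $1/t_0-1/(t_0+t_i)$, so its density is bounded uniformly in $t_i\ge1$. Hence $\mathbb E_uU_i^2\le C\int U(t_i,y)^2dy$, and $\mathcal I(u)\le C\kappa N$. $\square$

### 6.2. Proof of Proposition 2.1

Write $z=z_\lambda$ and $H=\max(H_\lambda,0)$. First let $\vartheta=0$. The process $O_v=e^{-v/2}B_{e^v}$ is a stationary and reversible Ornstein–Uhlenbeck process with generator $\frac12(\partial^2-y\partial)$. The function $H_\lambda$ is an eigenfunction with eigenvalue $-\lambda$.

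Let $\mathcal A_v=\{\max_{[0,v]}|O|<z\}$. Using reversibility, and then optional stopping for $e^{\lambda v}H_\lambda(O_v)$, we get
$$\mathbb P_0(\tau>e^v)=\mathbb E[H(O_0)\mathbf 1_{\mathcal A_v}]=\mathbb E[H(O_v)\mathbf 1_{\mathcal A_v}]=e^{-\lambda v}\,\mathbb EH(Z).$$
By symmetry, the sign of $W_\tau$ is uniform and independent of $\tau$.

For $\vartheta\ne0$, the time $\tau$ is also finite almost surely, and the likelihood ratio at time $\tau$ is $\exp(\vartheta W_\tau-\vartheta^2\tau/2)$. Hence, for $r>1$,
$$\begin{aligned}\mathbb P_\vartheta(\sqrt\tau\in dr,\ \pm W_\tau>0)&=\lambda\,\mathbb EH(Z)\,r^{-2\lambda-1}e^{\pm z\vartheta r-\vartheta^2r^2/2}dr\\&=(\lambda+\tfrac12)a_\lambda\,r^{-2\lambda-1}\varphi(\vartheta r\mp z)\,dr.\end{aligned}\tag{10}$$
Integrating over $r>\sqrt m$ gives the first formula.

Now let $\lambda=1/2$. Since $a_*=e^{z^2/2}/z$,
$$J(u)=\frac{\varphi(u)}{2a_*}\int_{-z}^ze^{uv}dv=\frac z{2u}\big(\varphi(u-z)-\varphi(u+z)\big).$$
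By (10),
$$\mathbb E_\vartheta[W_\tau\mathbf 1_{1<\tau\le m}]=za_*\int_1^{\sqrt m}\big(\varphi(\vartheta r-z)-\varphi(\vartheta r+z)\big)\frac{dr}r=2a_*\int_\vartheta^{\vartheta\sqrt m}J(u)du.$$
Moreover $\mathbb E_\vartheta g(W_1)=\mathbb P(V-Z\ge\vartheta)=\int_\vartheta^\infty J$. This gives the second formula. Integration in $\theta$ gives (4). $\square$

### 6.3. Proof of Proposition 2.2

Up to its sign, $\sum_jw_jf(x+jv)-f(x)$ is the difference of order $\ell$ of $f$ with step $v$. By (H2), the difference of order $\lceil\beta\rceil$ is bounded by $S|v|^\beta$. Hence the difference of order $\ell$ is bounded by $2^\ell S|v|^\beta$.

By (4), the bias of $Y^f$ is the integral of this quantity at $v=hu$ against $K_{1/4}(u)du$. This gives the first bound. The function $F$ has regularity $\beta+1$, and the same argument with $J$ gives the second. $\square$

### 6.4. Proof of Proposition 2.3

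*The multiplier.* Let $\rho\in(0,1/4)$ be such that $(1+\rho)/((1-\rho)(1-2\rho))\le1+\epsilon/2$. The hitting time of the line $A-\rho t$ by a Brownian motion has the inverse Gaussian density
$$p_A(t)=A(2\pi t^3)^{-1/2}\exp\big(A\rho-A^2/(2t)-\rho^2t/2\big).$$
At $A=1/(1-\rho)$, we have $(1-\partial_A)p_A(t)=Ap_A(t)/t$. This function is positive and has integral $1$. (The same integral of $p_A(t)/t$ appears in Section 2.3.3 of Comte and Genon-Catalot (2012).) Let $R$ have this density and set $\xi=A-\rho R$. Then $\mathbb ER=A$, and $R$ has a finite exponential moment.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. A path that is above the line at time $v$ has crossed it. Hence, for all $A>0$ and $w>-\rho v$,
$$\int_0^vp_A(t)\varphi_{v-t}(w+\rho t)dt=\varphi_v(w+A).$$
Apply $1-\partial_A$ to both sides. We find that the law of $\xi+\sqrt{v-R}\,Z$, restricted to $\{R<v\}$, has density $(1+y/v)\varphi_v(y)$ on $y>A-\rho v$. This last function has integral $1$ over $\mathbb R$.

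Let $\phi$ be a measurable function with values in $[0,1]$. Let $\Gamma$ be any variable in $[0,1]$ that equals $\phi(\xi+\sqrt{v-R}\,Z)$ on $\{R<v\}$. By the Cauchy–Schwarz inequality and a Gaussian tail bound,
$$\Big|\mathbb E\Gamma-\int\phi(y)(1+\tfrac yv)\varphi_v(y)dy\Big|\le2\int_{y<A-\rho v}|1+\tfrac yv|\varphi_v(y)dy\le C(1+v^{-1/2})e^{-\rho^2v/4}.\tag{11}$$

*The construction.* Take $\sigma=1$. Let $\hat\theta$ be the mean of the first $\lceil\rho k\rceil$ observations, and denote the following ones by $X_1,X_2,\dots$. Let $(\Pi_t)_{0\le t\le1}$ be a Poisson process with rate $k'=(1-2\rho)k$, and let $(\xi_j,R_j)$ be independent copies of $(\xi,R)$. Set
$$d_j=\frac{\sqrt k\,(X_j-\hat\theta)}{k'},\qquad V_t=(1+\epsilon)^2-\sum_{j\le\Pi_t}R_jd_j^2 .$$
The output is
$$\hat\theta+k^{-1/2}\Big(\sum_{j\le\Pi_1}\xi_jd_j+\sqrt{\max(V_1,0)}\,Z\Big).$$
If there are not enough observations, we return $\hat\theta$. This has probability at most $Ce^{-ck}$, so we may assume an infinite supply.

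By translation, take $\theta=0$. By Bernstein's inequality, $\hat\theta^2\le\rho$ except with probability $Ce^{-ck}$. We condition on such a value of $\hat\theta$.

*The variance stays positive.* We have $k'\mathbb E[Rd^2]\le A k(1+\rho)/k'\le1+\epsilon/2$. Except with probability $2ke^{-k^{1/3}/b}$, all the $X_j$ that are used satisfy $|X_j|\le k^{1/3}$, and then $d_j^2\le Ck^{-1/3}$.

Let $\Sigma$ be the sum of the $R_jd_j^2$ over these indices, and let $y=c'k^{1/3}$ with $c'$ small. The exponential formula for Poisson sums gives $\mathbb Ee^{y\Sigma}\le e^{y(1+3\epsilon/4)}$. Hence $\mathbb P(\Sigma>1+\epsilon)\le e^{-y\epsilon/4}$, and
$$\mathbb P(V_1<\epsilon)\le Ce^{-ck^{1/3}}.\tag{12}$$

*Comparison with the Gaussian law.* Let $\Xi_t=\sum_{j\le\Pi_t}\xi_jd_j-tk'\mathbb Ed$. Since $k'\mathbb Ed=-\sqrt k\,\hat\theta$, the output multiplied by $\sqrt k$ is $\Xi_1+\sqrt{\max(V_1,0)}\,Z$.

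Set $\Psi(y,V)=\mathbb E\phi(y+\sqrt{\max(V,0)}\,Z)$. For $V\ge\epsilon$, the generator of $(\Xi_t,V_t)$ applied to $\Psi$ is
$$k'\,\mathbb E\big[\Psi(y+\xi d,V-Rd^2)-\Psi(y,V)-d\,\partial_y\Psi(y,V)\big].$$
Given $d\neq0$, apply (11) to the function $\phi(y+d\,\cdot)$ with $v=V/d^2$. The generator is then bounded in absolute value by $Ck\,\mathbb E[(1+|d|)e^{-c/d^2}]$. Separating the cases $|X|\le k^{1/3}$ and $|X|>k^{1/3}$, this is at most $Ce^{-ck^{1/3}}$.

We apply Dynkin's formula up to time $1$, stopped when $V_t$ falls below $\epsilon$. As $V_t$ is nonincreasing, (12) bounds the probability of stopping. We obtain
$$|\mathbb E\Psi(\Xi_1,V_1)-\Psi(0,V_0)|\le Ce^{-ck^{1/3}}$$
uniformly in $\phi$, which is the result. $\square$

### 6.5. Proof of Proposition 3.1

Take $\epsilon=1$ in (7), $\lambda=1/4$ and $m=s^2/h^2$, so that $km=4\sigma^2/h^2$. Since $s\asymp\Lambda^{-1.6}$, we have $h\le s^3$ for large $N$, that is, $sm^{1/4}\ge1$.

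By (4), $\mathbb P(\tau>t)\le a_{1/4}Ms\,t^{-3/4}$ for $t\ge1$. With (5) and (6), this gives
$$\mathbb E(Y^f)^2\le Cm^{3/4}/s,\qquad \mathbb E[k(1+T)]\le\bar c:=(1+4a_{1/4}M)\,ksm^{1/4}.$$

We average $Y^f$ over $n=\lfloor N'/(2\bar c)\rfloor$ units. This number is large, because $\bar c\le C/h^2$. The variance is at most $Ckm/N'=C_0/(N'h^2)$, and the bias is given by Proposition 2.2.

Each unit costs at most $C/h^2$, and the expected total cost is at most $N'/2$. By Chernoff's bound, the total cost exceeds $N'$ with probability at most $\exp(-cN'h^2)$, which is negligible. In that case we stop at the budget and return $0$. $\square$

### 6.6. Proofs of Theorem 3.1 and Proposition 3.3

The upper bound of Theorem 3.1 follows from Proposition 3.1 with $N'=N$ and $h=N^{-1/(2\beta+2)}$.

For the lower bounds, take $\nu=\mathbf 1_{[\Omega,2\Omega]}$. Then
$$U(t,y)^2\le\tfrac\pi2(t+t_0)\le Ct,\qquad \eta(1/\Omega)=(\cos1-\cos2)\,\Omega.\tag{13}$$
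By invariance under translation, we may estimate the density at the point $1/\Omega$. The function $\Theta(u)=f_u(1/\Omega)$ satisfies $\Theta'\ge c\Omega$. By (8), the risk is at least $c\Omega^2/(N+\Omega^{2\beta+2})$. The choice $\Omega=N^{1/(2\beta+2)}$ proves Theorem 3.1.

For fixed designs, Plancherel's formula and the inequality $e^{-v}\le1/v$ give
$$\int U(t,y)^2dy\le\pi\Omega\, e^{-\Omega^2/(t+t_0)}\le Ct/\Omega .$$
With $\Omega=N^{1/(2\beta+3)}$, the denominator of (8) is at most $C\Omega^{2\beta+2}$. This gives the bound for the density.

For the distribution function, two integrations by parts give $\int_0^\infty\sin(\omega\theta)\psi(\theta)d\theta=\psi(0)/\omega+O(\omega^{-2})$. Hence, for any $\nu$,
$$-\partial_uF_u(0)=(1-\gamma)f_0(0)\int\frac{\nu(\omega)}\omega d\omega+O\Big(\int\frac{\nu(\omega)}{\omega^2}d\omega\Big).\tag{14}$$
Here the right side tends to a positive constant, and Proposition 3.3 follows. $\square$

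### 6.7. Proof of Theorem 3.2

*Upper bound.* For large $N$, Proposition 3.1 applies to all the $h_j$. Put $d_j=\mathbb E\hat f_{h_j}-\mathbb E\hat f_{h_{j-1}}$. The difference computed at level $j$ has mean $d_j$ and variance at most $2v_j^2$.

Let $j^*$ be the last index with $h_j\ge c(\Lambda/N)^{1/(2\beta+2)}$. For large $N$, we have $0\le j^*<j_{\max}\le\Lambda$. If $c$ is small, then $|d_j|\le Ch_j^\beta\le v_j$ for all $j>j^*$. At these levels, Chebyshev's inequality shows that the counter increases with probability at most $1/4$.

On $\{\hat\jmath>j^*\}$, all $R$ rounds take place at such levels. On this event, the number of decreases minus the number of increases is at most $j_{\max}$. By Azuma's inequality,
$$\mathbb P(\hat\jmath>j^*)\le\exp\big(-(R/2-\Lambda)^2/(2R)\big)\le N^{-2}.$$

Next, suppose that $|d_j|\ge10v_j$. At level $j$ the counter decreases with a probability $p_j\le6v_j^2/d_j^2$. It ever reaches $-1$ with probability at most $p_j/(1-p_j)\le7v_j^2/d_j^2$. Hence, whatever the size of $d_j$,
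$$|d_j|\,\mathbb P(\hat\jmath<j)^{1/2}\le10v_j .$$

On $\{\hat\jmath\le j^*\}$, the conditional mean of the last estimate is $\mathbb E\hat f_{h_{j^*}}-\sum_{j=1}^{j^*}d_j\mathbf 1_{\hat\jmath<j}$. Its conditional variance is at most $v_{j^*}^2$. By Minkowski's inequality, the $\mathbb L^2$ error on this event is at most
$$v_{j^*}+10\sum_{j\le j^*}v_j+Ch_{j^*}^\beta\le21v_{j^*}+Ch_{j^*}^\beta\le C(\Lambda/N)^{\beta/(2\beta+2)}.$$

*Lower bound.* In Section 6.1, take $f_1=f_2$, flat enough to belong to $\mathcal F(\beta')$. Take $\nu=\mathbf 1_{[\Omega,2\Omega]}$ with $\Omega^{2\beta+2}=N/(\delta\Lambda)$, where $\delta>0$ is a small constant, and take $u=u_0$. Translate the densities so that $x$ corresponds to the point $1/\Omega$.

By (13) and Lemma 6.1, $d:=f_u(x)-f_0(x)\ge c\Omega^{-\beta}$ and $\mathrm{KL}(\mathbb P_u,\mathbb P_0)\le C\delta\Lambda$.

Let $\mathcal A=\{|\hat f-f_0(x)|\ge d/2\}$. The assumption and Markov's inequality give $\mathbb P_0(\mathcal A)\le N^{-\rho'}$ for large $N$, where $\rho'>0$ does not depend on $\delta$. By the data processing inequality,
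$$\mathbb P_u(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_u,\mathbb P_0)+\log2}{\rho'\Lambda}\le\frac12$$
if $\delta$ is small. The risk at $f_u$ is then at least $d^2/8$. This is the usual two-point argument for adaptation (Lepski (1990), Brown and Low (1996)). $\square$

### 6.8. Proof of Proposition 3.2

Take $\lambda=1/2$, $\ell\ge\beta+1$ and $m=N^{1/(\beta+1)}$, with $k$ and $s$ as in (7). By Proposition 2.2, the bias of $Y^F$ is $O(N^{-1/2})=o(r_N)$. Set
$$\bar t=a_*s\bar f\log m\asymp\Lambda^{-0.6}.$$
Since $s\to0$ and $\mathcal F(\beta)$ is equicontinuous, (4) gives $\mathbb P(\tau>t)\le(1+o(1))a_*s\bar f/t$ uniformly in $t\ge1$.

Write $Y^F=g(W_1)-\Delta$. As $\sum_jw_j=1$, we have $\Delta=W_\tau/(2a_*)$ when $1<\tau\le m/\ell^2$. We have $\Delta^2\le Cm$ when $m/\ell^2<\tau\le m$, and $\Delta=0$ otherwise. Therefore
$$\mathbb ET\le(1+o(1))\,\bar t,\qquad \mathbb E\Delta^2\le\Big(\frac{z_*}{2a_*}\Big)^2\mathbb ET+Cs\le(1+o(1))\Big(\frac{z_*}{2a_*}\Big)^2\bar t.\tag{15}$$

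*Screening.* Spending a block of $k$ replicates on every unit would cost too much, so we first screen the units. Let
$$k_0=\lceil\Lambda^{1.8}\rceil,\qquad\delta=\Lambda^{-0.8},\qquad p=\Lambda^{-0.7}.$$
Then $\delta=o(\bar t)$, $p=o(\bar t)$ and $k_0=o(kp\bar t)$.

For each unit, let $\bar X$ be the mean of its first $k_0$ replicates, and let $I=\mathbf 1_{\bar X\le x}$. Put $\varpi=p$ if $|\bar X-x|\le2\delta$, and $\varpi=p\delta$ otherwise. Draw a Bernoulli variable $\zeta$ with parameter $\varpi$. If $\zeta=1$, compute $Y^F$ from further replicates. Set
$$\tilde Y=I+\frac\zeta\varpi(Y^F-I).$$
Then $\mathbb E\tilde Y=\mathbb EY^F$, whatever the noise.

*Second moment.* Let $\mathcal B=\{|\bar X-\theta|\ge\delta\}$. Given the law of the unit, $\mathcal B$ is independent of $W$. By Bernstein's inequality, its conditional probability is at most $2\exp(-c\Lambda^{0.2})$. The event $\mathcal C=\{|B_1|\ge\delta/s-z_*\}$ is negligible, since $\delta/s\asymp\Lambda^{0.8}$.

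Outside $\mathcal B\cup\mathcal C$ there are two cases. If $|\theta-x|\le\delta$, then $\varpi=p$. If $|\theta-x|>\delta$, then $\tau=1$ and $Y^F=\mathbf 1_{\theta\le x}=I$. Since $|Y^F-I|\le1+|\Delta|\le C\sqrt m$, we obtain
$$\mathbb E\frac{(Y^F-I)^2}{\varpi}\le\frac{\big(\sqrt{2M\delta}+\|\Delta\|_2\big)^2}p+\frac{\mathbb E[(1+|\Delta|)^2\mathbf 1_{\mathcal B\cup\mathcal C}]}{p\delta},$$
and the last term tends to $0$. As $\bar t/p\to\infty$, (15) and Minkowski's inequality give
$$\mathbb E\tilde Y^2\le(1+o(1))\Big(\frac{z_*}{2a_*}\Big)^2\frac{\bar t}p.$$

*Cost.* A unit costs at most $k_0+k\zeta(1+T)$. We have $\varpi\le p$ and $\mathbb E\varpi\le p(6M\delta+\mathbb P(\mathcal B)+\delta)=o(p\bar t)$. The expected cost is thus at most $(1+o(1))kp\bar t$.

We average $\tilde Y$ over $n=\lfloor N/((1+\epsilon)kp\bar t)\rfloor$ units and project on $[0,1]$. Each unit costs at most $N^{1-c}$. By Chernoff's bound, the event that the budget is exceeded is negligible. In that case we stop and return $0$. Finally,
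$$\frac{\mathbb E\tilde Y^2}n\le(1+\epsilon+o(1))\frac{z_*^2\,ks^2\,\bar f^{\,2}\log^2m}{4N}=\big((1+\epsilon)^3+o(1)\big)\bar f^{\,2}r_N^2.\qquad\square$$

### 6.9. Proof of Theorem 3.3

*Upper bound for $F(x)$.* Apply Proposition 3.2 with $\bar f=M_\beta$, and let $\epsilon\to0$.

*Upper bound for $q$.* At any given point, run the procedure of Proposition 3.2 $\lceil\Lambda^2\rceil$ times on new units, with $\bar f=M$ and budget $N/\Lambda^4$, and take the median. By the inequalities of Chebyshev and Hoeffding, its error is at most $C\Lambda^3/\sqrt N$ outside a negligible event.

We use these medians in $\lceil\Lambda\rceil$ steps of bisection on $[-1,1]$. The density is at least $\mu/2$ on a neighborhood of $q$ of fixed size. Hence all comparisons made at distance more than $C'\Lambda^3/\sqrt N$ from $q$ are correct. The midpoint $x_0$ of the last interval thus satisfies $|x_0-q|=O(\Lambda^3/\sqrt N)$.

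In the same way, Theorem 3.1 gives an estimate of $f(x_0)$ with error at most $N^{-c}$. We add $N^{-c}$ to it and project on $[\mu/2,2M]$. Outside a negligible event, the result $\bar f$ satisfies $f(x_0)\le\bar f\le f(x_0)+2N^{-c}$, and therefore
$$F(x_0)-\alpha=\int_q^{x_0}f=(x_0-q)\bar f+o(N^{-1/2}).$$

These steps cost $O(N/\Lambda)$. With the remaining budget and new units, we apply Proposition 3.2 at $x_0$ with this value of $\bar f$. Let $\hat q=x_0-(\hat F-\alpha)/\bar f$. Then
$$\hat q-q=-\frac{\hat F-F(x_0)}{\bar f}+o(N^{-1/2}).$$
After projection on $[-1,1]$, the risk is at most $((1+\epsilon)^3+o(1))r_N^2$. We let $\epsilon\to0$.

*The information per replicate.* We return to the setting of Section 6.1. Let $L=\Lambda/(2\beta+2)$. Let $\chi$ be a Lipschitz function with $0\le\chi\le\mathbf 1_{[\gamma,1-\gamma]}$ and $\int\chi\ge1-3\gamma$. Take
$$\nu(\omega)=\chi\Big(\frac{\log\omega}L\Big),\qquad\Omega=e^{(1-\gamma)L}.$$
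Then $u_0^{-2}=O(N^{1-\gamma})$.

Put $r=\sqrt{t+t_0}$. Since $|\nu(vr)-\nu(r)|\le C|\log v|/L$, formula (1) gives, uniformly in $t$ and $y$,
$$U(t,y)=r\int_0^\infty\sin(vry)e^{-v^2/2}\nu(vr)dv=r\big(\nu(r)D(ry)+O(1/L)\big).$$
If $\nu(r)\ne0$, then $r\ge e^{\gamma L}$, so that $r^2=(1+o(1))t$. If $\nu(r)=0$, we use $r^2\le(1+t_0)t$. In both cases, (2) yields
$$U(t,y)^2\le\big(z_*^{-2}+o(1)\big)\,t\qquad\text{for all }t\ge1,\ y\in\mathbb R.$$
The denominator of (8) is thus $(z_*^{-2}+o(1))N$.

Write $F_u=F_0+uG$, where $G(y)=\varrho\int_{-\infty}^y\psi\eta$. By (14),
$$|G(0)|\ge(1-\gamma)(1-3\gamma)f_0(0)L-o(1).\tag{16}$$

*Lower bound for $F(x)$.* Take $x=0$, and choose $f_1$ with $f_1(0)\ge(1-\gamma)M_\beta$, so that $f_0(0)\ge(1-\gamma)^2M_\beta$. With $\sigma=1$ we have $r_N=z_*L/\sqrt N$. By (8) and (16), the risk is at least
$$\big((1-\gamma)^6(1-3\gamma)^2-o(1)\big)M_\beta^2r_N^2 .$$
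We let $\gamma\to0$.

*Lower bound for $q$.* Take $f_1\in\mathcal Q(\beta)$ and $\gamma$ small. Choose the translate $f_0$ whose quantile is $0$, so that $f_0(0)>\mu$. Let $q(u)$ be the quantile of $f_u$.

One integration by parts gives $\|G\|_\infty\le C\int\nu(\omega)\omega^{-1}d\omega\le CL$. Hence $|q(u)|\le Cu_0L$. As $f_u\to f_0$ uniformly, we have $f_u(q(u))\to f_0(0)$ uniformly in $|u|\le u_0$, and $f_u\in\mathcal Q(\beta)$ for large $N$. Moreover,
$$|G(q(u))-G(0)|\le C\Omega u_0L=O(L\Omega^{-\beta})=o(1).$$
By the implicit function theorem and (16),
$$|q'(u)|=\frac{|G(q(u))|}{f_u(q(u))}\ge\big((1-\gamma)(1-3\gamma)-o(1)\big)L .$$
By (8), the risk is at least $((1-\gamma)^2(1-3\gamma)^2-o(1))r_N^2$. Letting $\gamma\to0$ completes the proof. $\square$

## References

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 2, 9–16.

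Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Sci.* **57**, 1172–1194.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Comte, F. and Genon-Catalot, V. (2012). Convolution power kernels for density estimation. *J. Statist. Plann. Inference* **142**, 1698–1715.

Crépey, S., Frikha, N., Louzi, A. and Spence, J. (2024). Adaptive multilevel stochastic approximation of the value-at-risk. *Preprint*.

Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* **43**, 697–704.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.

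Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23**, 1001–1018.

Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7**, 497–525.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Sci.* **56**, 1833–1848.

Jochmans, K. and Weidner, M. (2019). Inference on a distribution from noisy draws. arXiv:1803.04991.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121**, 137–170.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

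Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* **38**, 1912–1914.

Steckley, S. G. and Henderson, S. G. (2003). A kernel approach to estimating the density of a conditional expectation. *Proc. Winter Simulation Conference*.

Steckley, S. G., Henderson, S. G., Ruppert, D., Yang, R., Apley, D. W. and Staum, J. (2016). Estimating the density of a conditional expectation. *Electron. J. Stat.* **10**, 736–760.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: distribution functional estimation in infinite-armed bandits. *Advances in Neural Information Processing Systems* **35**.
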